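# On the Non-convergence of Encoder-only Shallow Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which scalings allow the width $m$ to guarantee global convergence of the encoder-only shallow Transformer of Wu et al. (2023). Let $\tau_0$ scale the attention logits and $\tau_1$ the feed-forward output. When $\tau_1m\to\infty$, the guarantee holds if and only if $\tau_0/\tau_1\to0$, and in that case the attention matrix is asymptotically frozen. For the other scalings, which include NTK initialization with the standard $\tau_0=m^{-1/2}$, and for the maximal update parametrization, we construct data on which training never approaches zero loss at any large width. This happens although the feature Gram matrix is positive definite for every softmax pattern. For an open set of data that includes linearly independent vocabularies, we prove that training takes exponential time under these two parametrizations, whereas LeCun/He initialization needs only polynomial width and time.

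## 1 Introduction

Convergence theory for wide networks rests on one principle: if the feature Gram matrix is positive definite at initialization, then enough width makes gradient descent (GD) reach zero loss (Jacot et al., 2018; Du et al., 2019; Nguyen, 2021). Wu et al. (2023) brought this principle to Transformers (Vaswani et al., 2017) with a softmax layer and a ReLU layer.

To see what remains open, recall that an input $X\in\mathbb R^{d_s\times d}$ is mapped to

$$\text{Self-attention}(X)=\mathrm{softmax}(XAX^\top)\,XW_V^\top,\qquad A=\tau_0W_Q^\top W_K,$$

and that the following ReLU layer is multiplied by $\tau_1$. The size of $A$ does not grow with $m$. Its learning rate, relative to that of the rest of the model, is of order $(\tau_0/\tau_1)^2$. This gives two regimes.

- $\tau_0\ll\tau_1$. All convergence theorems of Wu et al. belong here: LeCun/He initialization with $\tau_0\in\{m^{-1/2},m^{-1}\}$, and NTK initialization with $\tau_0=m^{-1}$.
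- $\tau_0\gtrsim\tau_1$. Attention is learned even at infinite width. This regime contains NTK initialization with $\tau_0=m^{-1/2}$, and the maximal update parametrization, $\mu$P (Yang et al., 2021).

The second regime leads to the following question:

<p align="center"><em>Does width still ensure global convergence when the Transformer learns its attention?</em></p>

We show that it does not, and obtain three separations.

- *Scaling:* When $\tau_0\gtrsim\tau_1$, two sequences of two tokens in $\mathbb R^2$ can keep the loss bounded away from zero forever, at every large width (Theorem 2). Together with Theorem 1, this locates the threshold exactly (Corollary 1).
- *Initialization:* With $\tau_0=m^{-1/2}$ and full-rank inputs, LeCun/He initialization converges in time polynomial in the conditioning of the data. NTK initialization can need exponential time (Theorem 3).
- *Architecture:* On the same data, the NTK-initialized model converges linearly if $W_Q,W_K$ are left untrained. Training more parameters turns success into failure.

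## 2 Related work

**Over-parameterization for convergence analysis:** The closest work is Wu et al. (2023), whose model we use. They compare scalings and initializations through lower bounds on the convergence rate, which cannot show that a scheme is slow. Later guarantees work near initialization (Song et al., 2024; Arda et al., 2026), require a small initial loss (Barboni et al., 2026), or assume that a mean-field flow converges (Petit et al., 2026).

**Failure and saturation of attention:** Song et al. (2024) exhibit suboptimal stationary points when only $W_Q$ is trained. Tarzanagh et al. (2023) find locally optimal directions under a fixed head, and Makkuva et al. (2024) find local minima on Markov data. Zhai et al. (2023) relate entropy collapse to unstable training. Varre et al. (2026) prove that gradient flow favors low-entropy softmax outputs, and Vashisht and Ramaswamy (2026) show that faster query–key learning sharpens attention. We know of no earlier proof that saturation defeats a fully trained, randomly initialized Transformer at every large width.

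**NTK, lazy training, bottlenecks:** A finite bottleneck is known to make the tangent kernel non-constant (Liu et al., 2020; Littwin et al., 2021). Here $A$ plays that role. Our proofs use the conservation laws of Du et al. (2018). The last step of Theorem 3 follows the energy method for slow motion of Bronsard and Kohn (1990).

## 3 Problem setting

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma$ for ReLU. The data are $(X_n,y_n)$ for $0\le n<N$. All tokens (rows of $X_n$) have norm at most 1, and $|y_n|\le1$. We put $f_n=f(X_n)$, $r_n=f_n-y_n$ and $\ell=\frac12\|r\|^2$.

### 3.2 Model formulation of shallow Transformer

The parameters $\theta$ are $W_Q,W_K,W_V\in\mathbb R^{m\times d}$ and $w_O\in\mathbb R^m$. On tokens $x_1,\dots,x_{d_s}$ the model computes

$$\beta_{ij}=\frac{\exp(x_i^\top Ax_j)}{\sum_k\exp(x_i^\top Ax_k)},\quad z_i=\sum_j\beta_{ij}x_j,\quad g(z)=\tau_1w_O^\top\sigma(W_Vz),\quad f=\frac1{d_s}\sum_ig(z_i).$$

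Throughout, $\tau_0\le m^{-1/2}$. The initial entries are independent centered Gaussians with the following variances.

| Initialization | $\eta_O$ | $\eta_V=\eta_Q=\eta_K$ | $\tau_1$ |
|---|---|---|---|
| LeCun | $1/m$ | $1/d$ | $1$ |
| He | $2/m$ | $2/d$ | $1$ |
| Unit variance | $1$ | $1$ | in $[m^{-1},m^{-1/2}]$ |

NTK initialization is the last row with $\tau_1=m^{-1/2}$, and $\mu$P is the last row with $\tau_0=\tau_1=m^{-1}$.

We study GD, $\theta^{k+1}=\theta^k-\gamma\nabla\ell(\theta^k)$, and the gradient flow

$$\dot\theta=-\nu^{-2}\nabla\ell(\theta),\qquad \nu=\tau_1\sqrt m.$$

The factor $\nu^{-2}$ makes the output-layer kernel of order one in every scheme. Gradients are computed by back-propagation, with any value in $[0,1]$ for each occurrence of $\sigma'(0)$. Our results hold for every absolutely continuous solution.

An absolutely continuous function has zero derivative almost everywhere on its zero set. The chain rule therefore holds for almost every $t$, and

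$$\dot\ell=-\nu^{-2}\|\nabla\ell\|^2,\qquad \nu^2\|\theta(t)-\theta(t')\|^2\le(t-t')\big(\ell(t')-\ell(t)\big)\quad(t'\le t).\tag{1}$$

Solutions exist because this differential inclusion is upper semicontinuous with compact convex values (Aubin and Cellina, 1984). They are global by (1).

Let $\Psi\in\mathbb R^{N\times m}$ have rows $\Psi_n=m^{-1/2}d_s^{-1}\sum_i\sigma(W_Vz_{ni})$. Since $\nabla_{w_O}\ell=\nu\Psi^\top r$,

$$-\dot\ell\ge\|\Psi^\top r\|^2.\tag{2}$$

## 4 Main results

Section 4.1 shows that a wide model can fail only through saturation of the softmax. Section 4.2 excludes saturation when $\tau_0\ll\tau_1$, and Section 4.3 shows that it occurs otherwise. Section 4.4 compares the schemes.

### 4.1 General framework for convergence analysis

An *attention pattern* is a choice of a row-stochastic matrix $\beta$ for each sequence. Given a pattern, let $\Phi_n(w)=d_s^{-1}\sum_i\sigma(w^\top z_{ni})$. For $0<p\le1/d_s$, let $\lambda(p)$ be the minimum of $\lambda_{\min}(\mathbb E_{w\sim\mathcal N(0,I)}\Phi\Phi^\top)$ over patterns with all weights at least $p$.

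**Assumption 1.** $\lambda(p)>0$ for every $p$.

**Remark:** The assumption says that the limiting Gram matrix is positive definite whatever the softmax outputs. It holds whenever no strictly positive combination of the tokens of one sequence is collinear with such a combination from another. Indeed, each $\Phi_n$ then has a kink that the others lack.

**Proposition 1.** *Let Assumption 1 hold, and put $\Lambda=(2Nd/(\delta\lambda(p)))^{C_0}$ for a large absolute constant $C_0$. Suppose $\tau_1m\ge\Lambda$. With probability at least $1-\delta$, as long as all attention weights have stayed at least $p$, the gradient flow satisfies*

$$\ell(t)\le e^{-\eta_V\lambda(p)t/2}\ell(0),\qquad \nu\|\theta(t)-\theta(0)\|\le\sqrt\Lambda.\tag{3}$$

*The same holds if $W_Q,W_K$ are not trained.*

**Proof sketch:** We follow the last-layer argument of Nguyen (2021) and Wu et al. (2023), with concentration that is uniform over patterns. See Appendix B.1.

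### 4.2 Convergence under the $\tau_0\ll\tau_1$ setting

**Theorem 1.** *Let Assumption 1 hold, take $p=(\delta/(2Nd_s))^{C_0}$, and suppose $\tau_1m\ge\Lambda$ and $\tau_1/\tau_0\ge\Lambda$. With probability at least $1-2\delta$, (3) holds for all $t$, and*

$$\sup_t\|A(t)-A(0)\|\le10\sqrt\Lambda\,\tau_0/\tau_1.$$

**Remark:** This direction extends Wu et al. (2023) by standard means (Appendix B.2). We need it for comparison, and for the conclusion that attention does not move.

### 4.3 Non-convergence under the $\tau_0\gtrsim\tau_1$ setting

Fix $N\ge2$, $d$, $\delta\in(0,1)$ and $K\ge1$. Fix any labels $y_1,\dots,y_{N-1}$ with mean $\bar y>0$, and let

$$\ell_c=\tfrac12\sum_{n\ge1}(y_n-\bar y)^2$$

be the loss of the best constant prediction for them. From now on, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $(N,d,\delta,K,\bar y)$. Constants $C_B$ may also depend on the parameter $B$ below.

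Take a unit vector $\mathbf e$ and a large number $B$, and set

$$\kappa=B^{-4},\qquad h=B^{-7},\qquad\epsilon=B^{-100}.$$

For arbitrary vectors $u_0',u_0,\dots,u_{N-1}$ of norm at most $\epsilon$, define two-token sequences

$$X_0=(\kappa\mathbf e+u_0',\ 2\kappa\mathbf e+u_0),\qquad X_n=(\mathbf e,\ (1-h)\mathbf e+u_n)\quad(n\ge1).\tag{4}$$

We call $X_0$ the *outlier* and the other sequences *ordinary*. The ordinary sequences share their first token.

**Lemma 1.** *If $u_1,\dots,u_{N-1}$ have norm $\epsilon$ and are orthogonal to each other and to $\mathbf e,u_0,u_0'$, then $\lambda(p)\ge(p\epsilon\kappa)^2/(100N)$. In particular, Assumption 1 holds.*

We can now state the main theorem.

**Theorem 2 (No width suffices).** *Take the data (4) with $u_0=u_0'=0$, $y_0=1$ and $B\ge C$.*

*(a) Use unit-variance initialization with $\tau_1\le K\tau_0$ and any width $m\ge C$. With probability at least $1-\delta$, the gradient flow satisfies*

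$$\max_{n,n'\ge1}|f_n-f_{n'}|\le\frac1B\quad\text{and}\quad\ell(t)\ge\ell_c+\frac14\qquad\text{for all }t\ge0.$$

*Moreover, every attention weight on the second token of an ordinary sequence is at most $C_B(1+t)^{-B/4}$.*

*(b) Use NTK initialization with $\tau_0=m^{-1/2}$, any width $m\ge C_B$ and any step size $\gamma\in[1/m,c]$. With probability at least $1-\delta$, the same conclusions hold at every GD iterate, with $t=k\gamma$.*

**Remark:** The data do not depend on the width. The ordinary sequences receive essentially the same prediction forever, however their labels differ.

**Proof sketch:** The ordinary sequences hold $g(\mathbf e)$ near $\bar y$. By homogeneity of ReLU, the prediction on the outlier is then $O(\kappa)$. Its residual never vanishes, and it keeps increasing $a=\mathbf e^\top A\mathbf e$, so that $e^{\kappa^2a}$ grows at least linearly in time. The ordinary sequences barely resist, because their force on $a$ has order $h^2\ll\kappa^3$. Yet their logits are $h/\kappa^2=B$ times more sensitive to $a$. Their attention collapses onto the shared token like $t^{-B/4}$, while the slope of $g$ grows at most like $t$. See Appendices C.2 and C.3.

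Say that a scheme $(\tau_0(m),\tau_1(m))$ *has the width guarantee* if, on every data set satisfying Assumption 1, the gradient flow has $\ell(t)\to0$ with probability tending to one as $m\to\infty$.

**Corollary 1 (Exact threshold).** *A scheme with $\tau_1m\to\infty$ has the width guarantee if and only if $\tau_0/\tau_1\to0$. In that case $\sup_t\|A(t)-A(0)\|\to0$ in probability. Also, $\mu$P does not have the width guarantee.*

*Proof.* Theorem 1 gives sufficiency and the second claim. If $\tau_0/\tau_1\not\to0$, the initialization has unit variance, and $\tau_1\le K\tau_0$ along a subsequence for some $K$. Apply Theorem 2(a) and Lemma 1 with $N=d=2$ and $\delta=1/2$. The same argument covers $\mu$P. ∎

The outlier in Theorem 2 has collinear tokens, whereas Wu et al. assume full row rank. The next theorem needs no collinearity.

**Theorem 3 (Exponential time).** *Take any data of the form (4) with $y_0=1.6\,\kappa\bar y$ and $B\ge C$. Use unit-variance initialization with $1/K\le\tau_0/\tau_1\le K$ and any width $m\ge C$. With probability at least $1-\delta$, the gradient flow satisfies*

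$$\max_{n,n'\ge1}|f_n-f_{n'}|\le\frac1B\quad\text{and}\quad\ell(t)\ge\ell_c-\frac1B\qquad\text{for all }t\le e^{cB}.$$

**Proof sketch:** The outlier can now be fitted by attention, at a value of $a$ of order $\kappa^{-2}$. The flow reaches this value in polynomial time, before $g$ can exploit the vectors $u_n$. The informative tokens then have weight $e^{-cB}$, and too little loss remains available to move the parameters. See Appendix C.4.

### 4.4 Discussion on convergence results

**Comparison of initializations.** Take $N=3$, $d=5$, $(y_1,y_2)=(1,0)$ and $y_0$ as in Theorem 3. Let the four vectors $u$ have norm $\epsilon$ and be orthogonal to each other and to $\mathbf e$. All five tokens are then linearly independent, and $\sigma_{\min}(X_n)\ge\epsilon/2$. Let $\tau_0=m^{-1/2}$. By Theorem 1 and Lemma 1, LeCun/He initialization reaches loss $1/5$ with width and time $\mathrm{poly}(B)$. By Theorem 3, NTK initialization needs time $e^{cB}$ at every large width.

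**Comparison of scaling schemes.** On these data, NTK initialization with $\tau_0=m^{-1}$ also needs only polynomial width and time. Thus the scaling under which softmax reduces to average pooling can be exponentially faster than the standard one.

**Comparison of architectures.** With $W_Q,W_K$ untrained, the NTK-initialized model is a pooled two-layer ReLU network. By Proposition 1, it converges linearly on the data of both theorems whenever Lemma 1 applies.

**Technical difficulty.** The time horizon is unbounded in terms of the width, so we cannot linearize around initialization or pass to an infinite-width limit. Two estimates replace these tools. Lemma 5 bounds the slope of $g$ at all times and all widths. Lemma 7 controls the factors $W_Q,W_K$ while $A$ diverges.

## 5 Conclusion

For this shallow Transformer, a convergence guarantee based on width and a positive definite Gram matrix requires asymptotically frozen attention. A theory of learned attention must use more about the data or the architecture. Identifying which components of practical Transformers provide this is a natural next step.

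## Appendix A. Theoretical background

In Appendices A and B, $C$ is an absolute constant.

**Lemma 2** (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). *Let $Z_1,\dots,Z_m$ be i.i.d. in $\mathbb R^D$, and let $F(Z_1)$ be square integrable. With the supremum over all intersections $H$ of two half-spaces,*

$$\mathbb E\sup_H\Big|\frac1m\sum_jF(Z_j)1_H(Z_j)-\mathbb E[F1_H]\Big|\le C\sqrt{D\,\mathbb EF^2/m}.$$

**Lemma 3** (Vershynin, 2012, Corollary 5.35). *The singular values of a standard Gaussian $m\times D$ matrix lie within $\sqrt D+x$ of $\sqrt m$ with probability at least $1-2e^{-x^2/2}$.*

## Appendix B. Proof for convergence analysis

### B.1 Proof of Proposition 1

Write $\lambda=\eta_V\lambda(p)$, and note that $m\ge\Lambda$. The product $\sigma(w^\top z)\sigma(w^\top z')$ equals $\sum_{k,l}z_kz_l'w_kw_l$ on an intersection of two half-spaces and vanishes elsewhere. By Lemma 2 and Markov's inequality, with probability $1-\delta/2$ the initial $W_V$ satisfies

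$$\|\Psi\Psi^\top-\eta_V\mathbb E\Phi\Phi^\top\|\le C\eta_VNd^{5/2}/(\delta\sqrt m)$$

for all patterns at once. Hence $\sigma_{\min}(\Psi)\ge\frac34\sqrt\lambda$ for this $W_V$ and every pattern with weights at least $p$. Also $\mathbb Ef_n^2\le\tau_1^2m\eta_O\eta_V\le4$, so $\ell(0)\le CN/\delta$ with probability $1-\delta/2$.

While $\sigma_{\min}(\Psi)\ge\frac12\sqrt\lambda$, (2) gives $-\dot\ell\ge\lambda\ell/2$. Therefore

$$\nu\|\dot\theta\|=\sqrt{-\dot\ell}\le-\dot\ell/\sqrt{\lambda\ell/2}.$$

Integration gives (3), since $\sqrt{8\ell(0)/\lambda}\le\sqrt\Lambda$. For each pattern, the movement of $W_V$ changes $\Psi$ by at most

$$\sqrt{N/m}\,\sqrt\Lambda/\nu\le\sqrt{N/\Lambda}<\tfrac14\sqrt\lambda.$$

So the bound on $\sigma_{\min}(\Psi)$ persists by continuity. The argument is unchanged if $W_Q,W_K$ are fixed. ∎

### B.2 Proof of Theorem 1

An initial logit has the form $b\sum_{j\le m}Z_jZ_j'$, with independent standard Gaussians and $b\le2/\sqrt m$. Its moment generating function at $\pm1/4$ is at most $(1-\frac1{4m})^{-m/2}\le2$. With probability $1-\delta/2$, all logits are therefore at most $L=4\log(8Nd_s^2/\delta)$ in absolute value. By Lemma 3, $\|W_Q(0)\|,\|W_K(0)\|\le3\sqrt{2m}$ with probability $1-\delta/2$.

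While $\|A(t)-A(0)\|\le1$, all weights are at least $e^{-2L-2}/d_s\ge p$. Proposition 1 then gives

$$\|A(t)-A(0)\|\le\tau_0\big(6\sqrt{2m}+\sqrt\Lambda/\nu\big)\sqrt\Lambda/\nu\le10\sqrt\Lambda\,\tau_0/\tau_1\le\tfrac12.$$

By continuity this holds for all $t$. ∎

### B.3 Proof of Lemma 1

Let $v\in\mathbb R^N$, let $v_+=(v_n)_{n\ge1}$, and put $Z=\|\sum_nv_n(z_{n1}+z_{n2})/2\|$. Since $\mathbb E[\sigma(w^\top z)w]=z/2$, Bessel's inequality gives $\mathbb E(v^\top\Phi)^2\ge Z^2/4$. Projection onto $u_1,\dots,u_{N-1}$ gives $p\epsilon\|v_+\|\le Z$. Projection onto $\mathbf e$ gives $\frac\kappa2|v_0|\le Z+\sqrt N\|v_+\|$. Hence $\|v\|\le5\sqrt NZ/(p\epsilon\kappa)$. ∎

## Appendix C. Proof for non-convergence

Throughout, the data are (4), the initialization has unit variance, $\tau_1\le K\tau_0$, and $B$ is sufficiently large. Put $\alpha=\tau_1m$ and $\omega=(\tau_0/\tau_1)^2$. Then

$$\alpha\ge1,\qquad\nu\le1,\qquad K^{-2}\le\omega\le\nu^{-2},\qquad\tau_0m\ge1/K.$$

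*Neuron* $j$ is the pair $(c_j,w_j)$ formed by the $j$-th entry of $w_O$ and the $j$-th row of $W_V$. Its initial value is $(c_j^0,w_j^0)$, with norm $\rho_j$. Let

$$\xi(z)=\tau_1\sum_jc_j\sigma'(w_j^\top z)w_j,\qquad S=\sup_{z\ne0}\|\xi(z)\|,$$

where the supremum also covers all choices of $\sigma'(0)$. The function $g$ is $S$-Lipschitz, and $\xi(z)^\top z=g(z)$.

Let $\Gamma=-\nabla_A\ell$ and $M=[W_Q,W_K]/\sqrt m$. The flow gives

$$\dot M=\frac\omega{\tau_0m}M\begin{pmatrix}0&\Gamma\\\Gamma^\top&0\end{pmatrix},\qquad\dot A=\frac\omega m\big(W_Q^\top W_Q\Gamma+\Gamma W_K^\top W_K\big).\tag{5}$$

We track the quantities

$$G=g(\mathbf e),\quad a=\mathbf e^\top A\mathbf e,\quad\hat a=\kappa^2a,\quad q=\min\{1,\ e^{-B\hat a/2+2\epsilon\|A\|}\},\quad\psi=m^{-1/2}\sigma(W_V\mathbf e).$$

Note that $ha=B\hat a$ and $|G|\le S$. With $s$ the logistic function, let

$$\varphi(x)=1+\tfrac12s(x)+\tfrac12s(2x),\qquad\text{so that}\qquad\tfrac18e^{-|x|}\le\varphi'(x)\le\tfrac38.$$

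### C.1 Auxiliary lemmas

**Lemma 4 (Initialization).** *For $m\ge C$, the following hold with probability at least $1-\delta$.*

*(i) $\|A(0)\|\le C$, $\sum_j\rho_j^2\le Cm$, and the singular values of $M(0)$ lie in $[\frac12,2]$. At least $cm$ neurons are "good", meaning that $\mathbf e^\top w_j^0\ge2$, $|c_j^0|\le1$ and $\rho_j\le3$.*

*(ii) For every unit vector $z$ and every $\mu\ge0$,*

$$\frac1m\sum_j\rho_j^2\,1\{|z^\top w_j^0|\le\mu\rho_j\}\le C(\mu+m^{-1/2}).$$

*(iii) If $\mu\le1$ and every neuron is within $\mu\rho_j$ of its initial value, then $S\le C(\nu+\alpha\mu)$.*

*Proof.* Part (i) follows from Lemma 3 and the inequalities of Markov and Chebyshev.

The set in (ii) is an intersection of two half-spaces in the variables $(w_j^0,\rho_j)$. Each summand has mean at most $C\mu$, because the direction of a neuron is uniform and independent of its norm. Lemma 2 and Markov's inequality give (ii).

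For (iii), let $\xi^0(z)$ be the initial value of $\xi(z)$ with $\sigma'(0)=0$. Its summands are centered, so Lemma 2 gives $\sup_z\|\xi^0(z)\|\le C\alpha/\sqrt m=C\nu$. For unit $z$, only the neurons counted in (ii) can change activation. Also $\|c_jw_j-c_j^0w_j^0\|\le3\mu\rho_j^2$. Hence $\|\xi(z)-\xi^0(z)\|\le C\alpha(\mu+m^{-1/2})$. ∎

All remaining arguments are deterministic on this event.

**Lemma 5 (Bounds along the flow).**

*(i) For all $t$, we have $\|r\|\le C$, $S\le C(\nu+t)$ and $\|w_O\|^2+\|W_V\|_F^2\le Cm(1+t)$.*

*(ii) For $t\le B^{30}$, we have $\|\psi\|\ge c$.*

*(iii) For almost all $t$, we have $-\dot\ell\ge c\|\Gamma\|^2$.*

*Proof.* (i) Initially $|f_n|\le S\le C\nu$, so $\|r\|\le C$ at all times by (1). Each neuron then moves with speed at most $C/\alpha$ times its norm. For $t\le c\alpha$, Lemma 4(iii) applies with $\mu=Ct/\alpha$ and gives the bound on $S$. For all $t$, homogeneity gives

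$$\tfrac d{dt}\big(\|w_O\|^2+\|W_V\|_F^2\big)=4\nu^{-2}\langle y-f,f\rangle\le N\nu^{-2}=Nm/\alpha^2.$$

This proves the norm bound. It also gives $S\le\tau_1\|w_O\|\|W_V\|_F\le C(\alpha+t/\alpha)$, which is at most $Ct$ for $t\ge c\alpha$.

(ii) Let $w_j^\perp$ be the component of $w_j$ orthogonal to $\mathbf e$, and let $L_j$ be the length of its path up to time $B^{30}$. We have $\|\dot w_j^\perp\|\le C\epsilon|c_j|$. Minkowski's inequality and (i) give $(\sum_jL_j^2)^{1/2}\le CB^{-55}\sqrt m$. So at least half of the good neurons have $L_j\le0.1$, and for them $\|w_j^\perp\|^2$ grows by less than 1.

By homogeneity, $\|w_j\|^2-c_j^2$ is conserved. For these neurons $(\mathbf e^\top w_j)^2\ge4-1-1$ throughout, and $\mathbf e^\top w_j$ stays positive by continuity.

(iii) By (5), $W_QW_Q^\top-W_KW_K^\top$ is conserved. Consider the $d$-dimensional space of vectors $x\in\operatorname{range}M(0)$ with $W_K(0)^\top x=0$. On it,

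$$\|W_Q(t)^\top x\|^2\ge\|W_Q(0)^\top x\|^2\ge m\|x\|^2/4.$$

Hence $W_Q^\top W_Q\succeq mI/4$, and $-\dot\ell\ge\nu^{-2}\tau_0^2\|W_Q\Gamma\|_F^2\ge\omega\|\Gamma\|^2/4$. ∎

**Lemma 6 (Reduction to $G$ and $a$).** *Put $\epsilon_A=\epsilon(1+\|A\|)$. The following hold at every parameter value, for $n,n'\ge1$ and $i\in\{1,2\}$.*

*(i) The weights on the second token of $X_n$ are at most $q$, and*

$$\|z_{ni}-\mathbf e\|\le2hq,\qquad|f_n-G|\le q(h|G|+\epsilon S),\qquad\|\nabla_Af_n\|\le Cqh(h|G|+\epsilon S).$$

*(ii) $\|z_{ni}-z_{n'i}\|\le Cq\epsilon_A$ and $\|\nabla_Af_n-\nabla_Af_{n'}\|\le Cq\epsilon_AS$.*

*(iii) If $u_0=u_0'=0$, then*

$$z_{0i}=\kappa(1+s(i\hat a))\mathbf e,\qquad f_0=\kappa G\varphi(\hat a),\qquad\nabla_Af_0=\kappa^3G\varphi'(\hat a)\mathbf e\mathbf e^\top.$$

*In general these identities hold with errors $O(\epsilon_A)$, $O(\epsilon_AS)$ and $O(\epsilon_AS)$, respectively.*

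*Proof.* For a sequence $(x_1,x_2)$, put $v=x_2-x_1$ and $l_i=x_i^\top Av$. Then

$$z_i=x_1+s(l_i)v,\qquad\nabla_Af=\tfrac12\sum_is'(l_i)\big(\xi(z_i)^\top v\big)x_iv^\top.\tag{6}$$

For the outlier, $l_i=i\hat a+O(\epsilon\|A\|)$. For an ordinary sequence, $l_1$ and $l_2$ are within $2\epsilon\|A\|$ of $-ha$ and $-h(1-h)a$, respectively. On these two ranges, $|s''|\le s'\le s\le q$.

Each $z_i$ is within $\epsilon$ of some $b\mathbf e$, with $b\ge\kappa$ for the outlier and $b\ge\frac12$ otherwise. The identity $\xi(z_i)^\top z_i=g(z_i)$ gives $b\,|\xi(z_i)^\top\mathbf e-G|\le2\epsilon S$. Therefore $\xi(z_i)^\top v$ equals $\kappa G+O(\epsilon S)$ for the outlier and $-hG+O(\epsilon S)$ otherwise. The errors for the outlier vanish when $u_0=u_0'=0$.

Substituting these estimates in (6), and using the homogeneity and Lipschitz bound of $g$, proves all three parts. ∎

For the next lemma, define

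$$\tilde t=\min\{1,\nu+t\},\qquad\Theta=q\,e^{|\hat a|}\big(1+\epsilon(1+t)/h\big).$$

Note that $\nu+t\le\tilde t(1+t)$ and $\Theta(0)\le2$.

**Lemma 7 (Attention collapse).** *Take the data of Theorem 2, and let $t_1\le C\nu$. Suppose that for $t<T$,*

$$\|r\|\le C,\qquad S\le C(\nu+t),\qquad|G|\le C\tilde t,\qquad\Theta\le4,\qquad G\ge c\tilde t\ \text{ if }t\ge t_1.$$

*Then for $t\le T$ we have $\Theta\le2$ and $q\le C_B(1+t)^{-B/4}$. Moreover, $a$ has variation at most 1 before $t_1$ and is nondecreasing afterwards. The same holds for GD in the setting of Theorem 2(b), with $t,t_1,T$ multiples of $\gamma$.*

*Proof.* **Before $t_1$.** By (6), $\|\Gamma\|\le C\kappa^2S\le C\kappa^2\nu$. So $\int\omega\|\Gamma\|\,dt\le C\kappa^2$ over this period. By (5), the singular values of $M$ stay in $[\frac13,3]$, and $A$ travels a distance at most 1. The conclusions follow on this period.

**Direction of the gradient.** For $t_1\le t<T$, Lemma 6 gives $\Gamma=F(\mathbf e\mathbf e^\top+E)$, where

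$$F=(1-f_0)\kappa^3G\varphi'(\hat a)\ge c\kappa^3\tilde te^{-|\hat a|},\qquad\|E\|\le C\frac{h^2}{\kappa^3}\Theta\le CB^{-2}.$$

**An invariant cone.** Let $\mathbf p_\pm=(\mathbf e,\pm\mathbf e)/\sqrt2$. The block matrix in (5) equals $F(\mathbf p_+\mathbf p_+^\top-\mathbf p_-\mathbf p_-^\top+O(B^{-2}))$. Put

$$P=\|M\mathbf p_+\|,\qquad P_\perp=\|M(I-\mathbf p_+\mathbf p_+^\top)\|_F,\qquad F_1=\omega F/(\tau_0m).$$

The term $-\mathbf p_-\mathbf p_-^\top$ can only decrease $P_\perp$. Hence

$$\dot P\ge F_1\big(P-CB^{-2}(P+P_\perp)\big),\qquad\dot P_\perp\le CB^{-2}F_1(P+P_\perp).\tag{7}$$

At time $t_1$ we have $P\ge\frac13$ and $P_\perp\le9\sqrt{2d}\,P$. For large $B$, (7) preserves both inequalities. Thus

$$\big(\|W_Q\mathbf e\|^2+\|W_K\mathbf e\|^2\big)/m\ge P^2\ge c\max\{1,\|M\|^2\}.$$

The second equation of (5) now gives

$$\dot a\ge c\,\omega F,\qquad\|\dot A\|\le C\dot a.\tag{8}$$

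**Conclusion.** By (8), $a\ge-C$ and $\|A\|\le C(1+a_+)$, where $a_+=\max\{a,0\}$. It follows that $q\le e^{C\epsilon}e^{-B\hat a_+/4}$. Also $\frac d{dt}e^{\hat a}\ge c\kappa^5\tilde t$, so $1+t\le C\kappa^{-5}e^{\hat a_+}$. These two bounds give the decay of $q$, and

$$\Theta\le e^{C\kappa^2}e^{-(B/4-2)\hat a_+}\big(1+C\epsilon\kappa^{-5}/h\big)\le2.$$

**Discrete time.** Replace derivatives by increments divided by $\gamma$. The first equation of (5) is then exact. The second acquires a term of norm at most $\gamma m^{-1/2}\|M\|^2\|\Gamma\|^2$. Since $\|\Gamma\|\le C$, for large $m$ this term is absorbed both before $t_1$ and in (8). The inequalities (7) hold because $\gamma F_1\le1$. The lower bound on the increments of $e^{\hat a}$ follows from convexity. ∎

### C.2 Proof of Theorem 2(a)

Let $T$ be the first time at which $\Theta=4$, and let $t<T$. Lemma 5(i) gives $q\epsilon S\le Ch\tilde t$. By Lemma 6(i), $|f_n-G|\le h|G|+Ch\tilde t$ for $n\ge1$, so $|G|\le C$. Together with $|G|\le S$, this yields

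$$|G|\le C\tilde t,\qquad|f_n-G|\le Ch\tilde t\quad(n\ge1),\qquad|f_0|\le C\kappa\tilde t.\tag{9}$$

Consequently,

$$D:=\ell-\tfrac12\|y\|^2=\tfrac{N-1}2\big((G-\bar y)^2-\bar y^2\big)+O(\kappa\tilde t).\tag{10}$$

To apply Lemma 7, it remains to bound $G$ from below. By Lemmas 5 and 6,

$$\Psi^\top r=\psi\sum_{n\ge1}r_n+O(\kappa\sqrt{1+t}).$$

For $t\le B$, (2) and Lemma 5(ii) then give $\sqrt{-\dot\ell}\ge c|G-\bar y|-CB^{-3}$. By (10), there is a constant $c_1>0$ such that $\dot D\le-c_1$ whenever $D\ge-c_1$ and $t\le B$.

Initially $D\le C_1\nu$ for a constant $C_1$, and $D$ never increases. For $B\ge1+C_1/c_1$ we obtain

$$D(t)\le\max\{C_1\nu-c_1t,\ -c_1\}\qquad\text{for all }t<T.$$

Put $t_1=2C_1\nu/c_1$. For $t_1\le t<T$ we have $D\le-c\tilde t$. On the other hand, (10) gives $D\ge-(N-1)\bar yG-C\kappa\tilde t$. Hence $G\ge c\tilde t$.

None of these constants depends on $B$, so Lemma 7 applies. It gives $\Theta\le2$ up to time $T$, which forces $T=\infty$. It also gives the decay of the attention weights. Finally, (9) gives $|f_n-f_{n'}|\le Ch$ and $\ell\ge\ell_c+\frac12-C\kappa$. ∎

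### C.3 Proof of Theorem 2(b)

In discrete time a neuron can cross a ReLU kink infinitely often, and (1) is unavailable. We bound the total effect of these crossings directly.

Here $\nu=\tilde t=1$. Put $\mu=m^{-1/3}$, $t_0=m^{1/8}$ and $\chi=q(h+\epsilon(1+t))$. We prove by induction that, for suitable constants $C_2,c_2$, every iterate satisfies

- (I1) $\Theta\le4$;
- (I2) $|G-\bar y|\le C_2e^{-c_2t}+\bar y/4$;
- (I3) every neuron is within $\mu\rho_j$ of its initial value;
- (I4) $|f_n|\le C_2+3$ for all $n$.

These hold initially. Assume them through step $k$. All sums over time below run through step $k$.

By (I3) and (I4), neuron $j$ moves by at most $C\gamma\rho_j/\sqrt m$ per step. Lemma 4(iii) gives $S\le C(1+t)$ through step $k+1$. By (I2), Lemma 7 applies with $t_1\le C$. It gives (I1) at step $k+1$ and, for $B\ge80$,

$$\chi\le\min\{4h,\ C_B(1+t)^{-19}\}.\tag{11}$$

**One step.** Write $b_j=\mathbf e^\top w_j$, $\phi=\kappa\varphi(\hat a)$ and $R=\phi r_0+\sum_{n\ge1}r_n$. Let $\Delta$ denote an increment. Lemma 6 gives

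$$\Delta c_j=-\tfrac\gamma{\sqrt m}\big(R\sigma(b_j)+O(\chi\rho_j)\big),\qquad\Delta w_j=-\tfrac\gamma{\sqrt m}\big(Rc_j1\{b_j>0\}\mathbf e+O(\chi\rho_j)\big)+J_j\mathbf e.\tag{12}$$

The *jump* $J_j$ accounts for activations that differ from $1\{b_j>0\}$. It satisfies $|J_j|\le C\gamma\rho_j/\sqrt m$, and it vanishes unless $|b_j|\le4\chi\rho_j$. By (I3) and Lemma 4(ii),

$$J:=m^{-1/2}\sum_j\rho_j|J_j|\le C\gamma(\chi+\mu).\tag{13}$$

Write $\Delta\sigma(b_j)=\vartheta_j\Delta b_j$ with $\vartheta_j\in[0,1]$. Then $\Delta G=-\gamma HR+O(\gamma\chi+J)$, where

$$H=\frac1m\sum_j\Big(\sigma(b_j)^2+\vartheta_jc_j(c_j+\Delta c_j)1\{b_j>0\}\Big).$$

For large $m$, (I3) and Lemma 4(i) give $c\le H\le C$, with constants independent of $C_2$. By Lemma 6,

$$R=(N-1+\phi^2)(G-G^*)+O(\chi),\qquad G^*=\frac{(N-1)\bar y+\phi}{N-1+\phi^2}=\bar y+O(\kappa).$$

Thus, for some $H'\in[c,C]$,

$$\Delta G=-\gamma H'(G-G^*)+O(\gamma\chi+J).\tag{14}$$

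For $\gamma\le c$, (11), (13) and (14) give $|G-\bar y|\le e^{-ct}|G(0)-\bar y|+C(\kappa+\mu)$. This fixes $C_2,c_2$ and proves (I2) at step $k+1$. Then (I4) follows from Lemma 6.

**Total movement.** Let $\Sigma=\sum\gamma(|R|+\chi)$. By Lemma 7, $G^*$ has total variation at most $C$. Taking absolute values in the recursion (14) for $G-G^*$ and summing gives

$$\Sigma\le C_B+C\sum J.\tag{15}$$

By (11) and (13), the steps before $t_0$ contribute at most $C_B+C\mu t_0\le C_B$ to $\sum J$. For the later steps, (11) and $\gamma\ge1/m$ give

$$\sum_{t\ge t_0}\chi\le C_B\,m\,t_0^{-18}\le m^{-1/2}.$$

Suppose neuron $j$ has consecutive nonzero jumps at steps $l<l'$. Then $|b_j|\le4\chi\rho_j$ at both steps, so the other terms of (12) have almost undone the first jump:

$$|J_j(l)|\le4\rho_j(\chi_l+\chi_{l'})+\frac{C\rho_j}{\sqrt m}\sum_{l\le i<l'}\gamma(|R_i|+\chi_i).$$

Summing over consecutive pairs and adding the last jump gives

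$$\sum_{t\ge t_0}|J_j|\le C\rho_j(1+\Sigma)/\sqrt m.$$

Only neurons with $|\mathbf e^\top w_j^0|\le5\mu\rho_j$ can jump after $t_0$. Lemma 4(ii) therefore gives $\sum_{t\ge t_0}J\le C\mu(1+\Sigma)$. For large $m$, (15) now yields $\Sigma\le C_B$.

By (12), neuron $j$ has moved by at most $C\rho_j(1+\Sigma+t_0)/\sqrt m\le\mu\rho_j$. This proves (I3) and completes the induction. The conclusions follow from Lemmas 6 and 7 as in part (a). ∎

### C.4 Proof of Theorem 3

By (1) and $\nu\ge m^{-1/2}$, we have $\|W_Q\|+\|W_K\|\le C\sqrt{m(1+t)}$. Since $\tau_0\sqrt m\le K\nu$, (1) also gives

$$\|A(t)-A(t')\|\le C(1+t)\sqrt{\ell(t')-\ell(t)}\qquad(t'\le t).\tag{16}$$

In particular, $\|A\|\le C(1+t)$. Put

$$T_1=3B^{25},\qquad\zeta=B^{-50},\qquad\mathcal L=\ell-\ell_c,\qquad\bar r=\tfrac1{N-1}\sum_{n\ge1}r_n.$$

**Estimates on $[0,T_1]$.** Lemma 5 gives $\epsilon_A(1+S+\|W_V\|/\sqrt m)\le C\zeta$. By Lemma 6,

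$$|G|\le C,\qquad f_n=G+O(h)\ \ (n\ge1),\qquad f_0=\kappa G\varphi(\hat a)+O(\zeta),\qquad|r_0|\le C\kappa.\tag{17}$$

The ordinary predictions differ by $O(\zeta q)$, so

$$\mathcal L=\tfrac12r_0^2+\tfrac{N-1}2\bar r^2+O(\zeta q).\tag{18}$$

Let $U(x)=\frac12\bar y^2(\varphi(x)-1.6)^2$. By (17), $\frac12r_0^2=\kappa^2U(\hat a)+O(\kappa^2|\bar r|+\kappa^3)$. Using $\kappa^2|\bar r|\le\kappa^3+\kappa\bar r^2$, we get

$$\kappa^2U(\hat a)+c\bar r^2-C\kappa^3\ \le\ \mathcal L\ \le\ \kappa^2U(\hat a)+C\bar r^2+C\kappa^3.\tag{19}$$

We next bound the residuals by the dissipation. Lemma 6 gives

$$\Psi^\top r=r_0\Psi_0+(N-1)\bar r\,\Psi_1+O(\zeta q),$$

with $\Psi_0=\kappa\varphi(\hat a)\psi+O(\zeta)$ and $\Psi_1=b\psi+O(\zeta)$ for some $b\in[1-h,1]$. By (2) and Lemma 5(ii),

$$|\bar r|\le C\big(\sqrt{-\dot\ell}+\kappa|r_0|+\zeta q\big).\tag{20}$$

Similarly, $-\Gamma=r_0\nabla_Af_0+(N-1)\bar r\,\nabla_Af_1+O(\zeta q)$, and $\|\nabla_Af_1\|\le Ch^2$. Suppose that

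$$G\ge\bar y/2\quad\text{and}\quad|\hat a|\le1.\tag{21}$$

Then $\|\nabla_Af_0\|\ge c\kappa^3$, and Lemma 5(iii) gives

$$\kappa^3|r_0|\le C\big(\sqrt{-\dot\ell}+h^2|\bar r|+\zeta q\big).$$

Together with (20) and $h^2\le\kappa^3$, this gives $|r_0|+|\bar r|\le C\kappa^{-3}(\sqrt{-\dot\ell}+\zeta q)$. Since $\zeta\le\kappa^6=B^{-24}$, (18) shows that under (21),

$$\dot{\mathcal L}\le-cB^{-24}(\mathcal L-C\zeta q).\tag{22}$$

**Stage 1: the mean is fitted.** For $t\le B$ we have $|\hat a|\le CB^{-7}\le\kappa$. By (19) and (20),

$$\mathcal L\le\kappa^2U(0)+C\kappa^3-C\dot{\mathcal L}.$$

Grönwall's inequality gives $\mathcal L(B)\le\kappa^2U(0)+C\kappa^3$.

**Stage 2: attention fits the outlier.** The loss never increases. On $[B,T_1]$, (19) therefore gives $|\bar r|\le C\kappa$ and $U(\hat a)\le U(0)+C\kappa$. Since $\varphi(0)=1.5$, $\varphi(1)>1.8$ and $\varphi(-1)<1.2$, condition (21) holds on this interval.

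By (22), $\mathcal L\le C\zeta+Ce^{-cB}\le\kappa^3$ on $[2B^{25},T_1]$. There, (19) gives $U(\hat a)\le C\kappa$, so $\varphi(\hat a)\ge1.575$. As $\varphi'\le3/8$, we obtain $\hat a\ge1/5$ and $q\le2e^{-B/10}$. A second application of (22) gives

$$\mathcal L(T_1)\le Ce^{-cB}.$$

**Stage 3: slow motion.** Let $t\ge T_1$. As long as $\|A(t)-A(T_1)\|\le1$, we have $q\le Ce^{-B/10}$. Lemmas 5 and 6 then give

$$\max_{n\ge1}|f_n-G|\le C(1+t)e^{-B/10},\qquad\ell(t)\ge\ell_c-C(1+t)e^{-B/10}.\tag{23}$$

By (16), $\|A(t)-A(T_1)\|\le C(1+t)^{3/2}e^{-cB}$. For a small constant $c'>0$, this is less than 1 whenever $t\le e^{c'B}$. By continuity, (23) holds on $[T_1,e^{c'B}]$.

The theorem follows from (17) on $[0,T_1]$ and from (23) afterwards, after decreasing $c'$ if necessary. ∎

## Appendix D. Limitation

The model has one head and no residual connection or normalization, and our construction uses the homogeneity of ReLU. The lower bounds are worst-case: the ordinary sequences are highly similar, and the exponents are not optimized. We use a bound on the Gram matrix in place of the distributional dissimilarity assumption of Wu et al. Only Theorem 2(b) treats discrete GD. We do not know whether permanent failure at every large width can occur when all sequences have full row rank; for that case we prove exponential delay.
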